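# Maximin Shares for Team Formation in Large Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Wright and Vorobeychik defined a maximin share for team formation and showed that it cannot always be provided. We ask how much of it can be provided in a large market. Suppose that agents with arbitrary non-negative additive preferences over one another must form $T$ teams of size $k$. We prove that every agent can receive its 1-out-of-$56T$ maximin share if $T$ is sufficiently large in terms of $k$, or if every agent has polynomially many replicas in $k$. The factor 56 does not depend on $k$, and it cannot be replaced by a constant below 2. Guaranteeing any positive fraction of the original share, for every $k$ and all large $T$, would prove the Caccetta–Häggkvist conjecture to within an additive error of one. For $k\ge3$ and large $T$, no deterministic strategyproof mechanism guarantees such a fraction.

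## 1 Introduction

In team formation, the agents are also the goods being divided. Giving an agent a good teammate creates a new obligation, since that teammate must like the team as well. This makes fairness guarantees hard to obtain, especially when preferences are not mutual.

Wright and Vorobeychik (2015) adapted the maximin share of Budish (2011) to this setting. Their appendix gives a six-agent problem in which someone must receive less than its share. Their analysis of incentives, in contrast, takes place in a large market obtained by replicating the agents. This suggests a question that seems not to have been asked: *how much of the maximin share can every agent be guaranteed when the market is large?*

Later work on equal-size teams has concentrated on mutual friendships. Li et al. (2023) bound envy using discrepancy theory. Shah and Viswanathan (2026) give every agent its proportional number of friends, up to an error that includes a term logarithmic in the number of teams and the maximum degree. Such bounds say nothing to an agent whose share consists of a few teammates. Deligkas et al. (2025) study a maximin share on friendship graphs, and show that it can fail in general but is attainable on trees.

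One-directional preferences lead to questions about digraphs. Minařík, Moran, and Skotnica (2022) study partitions that give every student one listed friend, without prescribed class sizes. Yang et al. (2018) ask whether large minimum out-degree forces a bisection in which both halves have large minimum out-degree. Their question strengthens a problem of Stiebitz and Alon (see Alon 2006), which was recently solved in the case where one part needs only out-degree one (arXiv:2612.24977).

This paper makes four contributions.

1. We show that in large markets every agent can receive its 1-out-of-$56T$ maximin share (Proposition 2). To our knowledge, this is the first share guarantee for arbitrary additive preferences whose loss grows with neither the team size nor the population.
2. We prove the underlying price bound: at any prices, an agent can cheaply buy a bundle that satisfies both the buyer and everyone in the bundle (Proposition 3).
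3. We show that the order $T$ is optimal, and connect the original share to the Caccetta–Häggkvist conjecture (Proposition 1).
4. We show that, with many teams of a fixed size, every deterministic strategyproof mechanism sometimes gives zero utility to an agent who values almost everyone (Proposition 5).

The positive result is asymptotic. It has content only for $k\ge57$, and the required markets are very large.

## 2 Mechanism Design Problem

A set $N$ of $n=kT$ agents must be partitioned into $T\ge2$ teams of size $k$. Agent $i$ has a value $u_i(j)\ge0$ for each agent $j$, with $u_i(i)=0$. Its utility for a set $S$ is $u_i(S)=\sum_{j\in S}u_i(j)$. No symmetry is assumed.

**Fairness.** The share $W_i$ of Wright and Vorobeychik is the utility that $i$ can secure by proposing a partition, after which an adversary may make $i$ trade places with any agent. If $i$ has positive value for $2T-1$ agents, then $W_i>0$: it puts one of them on its own team and two on every other team.

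The *1-out-of-$\ell$ maximin share* $\mathrm{MMS}_i(\ell)$ is the largest $\mu$ such that the other agents can be divided into $\ell$ bundles, each worth at least $\mu$ to $i$. Increasing $\ell$ is a standard relaxation, introduced by Budish (2011). These shares bracket the original one.

**Observation 1.** $\mathrm{MMS}_i(3T)\le W_i\le \mathrm{MMS}_i(T)$.

Our mechanism provides the *truncated proportional share* of Babaioff, Ezra, and Feige (2022), computed for $56T$ claimants:
$$\tau_i=\max\Big\{\tau\ge0:\ \sum_{j}\min(u_i(j),\tau)\ge56T\tau\Big\}.$$
A bundle worth at least $\mu$ is still worth at least $\mu$ after each value is capped at $\mu$. Hence $\tau_i\ge\mathrm{MMS}_i(56T)$.

**Large Markets.** Two agents are *replicas* if exchanging their names leaves the preference profile unchanged. This is an equivalence relation. We consider two kinds of large market:

- **(L1)** $T\ge T_0(k)$, with arbitrary preferences;
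- **(L2)** every class of replicas has at least $R_0(k)$ members.

Condition (L2) is a finite version of the replicated economy of Wright and Vorobeychik.

**Incentive Compatibility.** A deterministic mechanism maps reported profiles to partitions, without payments. It is *strategyproof* if no agent can ever gain by misreporting.

The next result explains the choice of benchmark.

**Proposition 1.** *Fix $k\ge3$.*

*(a) For every $T\ge2$, there is a problem in which no partition gives every agent $\mathrm{MMS}_i(2T-2)$, or any positive fraction of it.*

*(b) Suppose that, for all sufficiently large $T$, every problem has a partition giving positive utility to each agent with $W_i>0$. Then every digraph with $m$ vertices and minimum out-degree at least $m/(k-1)$ has a directed cycle of length at most $k$.*

**Proof.** (a) Fix a set $K$ of $2T-1$ agents. Every agent has value 1 for the members of $K$ other than itself, and value 0 for everyone else. All the shares are then at least 1. If everyone has positive utility, each team contains a member of $K$, and hence two. This requires $|K|\ge2T$.

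(b) Let $T=mt$ with $t$ large. Create $(k-1)t$ agents for each vertex, and one extra agent for one vertex. Each of these agents has value 1 for the agents representing its out-neighbors, of whom there are at least $T$. Add $T-1$ agents who value nobody and are worth 1 to all the original agents. All other values are 0.

There are now $kT$ agents, and every original agent has $W_i>0$. Some team contains no added agent. Every member of that team has an out-neighbor in it, so the digraph has a closed walk, and hence a cycle, of length at most $k$. ∎

Caccetta and Häggkvist (1978) conjectured the bound $k-1$ under this degree condition. The smallest additive error that we know to have been proved for all $k$ is 73 (Shen 2002).

## 3 Team Formation Mechanisms

Our main result is the following. Proofs for this section appear in the appendix.

**Proposition 2.** *There are functions $T_0(k)$ and $R_0(k)=O(k^{18})$ such that every problem satisfying (L1) or (L2) has a partition into $T$ teams of size $k$ in which each agent $i$ has utility at least $\tau_i\ge\mathrm{MMS}_i(56T)$.*

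In such a market, one partition therefore has all of the following properties.

- An agent with positive value for at least $56T$ others has a teammate at least as good as its $56T$-th choice.
- An agent with 0/1 values who approves of $d\ge56T$ others has at least $d/(56T)$ approved teammates.
- An agent whose individual values are all at most $u_i(N)/(56T)$ receives at least $u_i(N)/(56T)\ge W_i/56$.

### 3.1 Pricing Teammates

Let $R$ be a finite set of agents with values $v_i(j)\in[0,1]$, where $v_i(i)=0$, and prices $z(j)>0$. For now, agents may be bought repeatedly. A *bundle* is a multiset $x$ on $R$, and values and prices extend additively to bundles. A bundle *serves* $i$ if $v_i(x)\ge1$. It is *closed* if it serves every agent that it contains.

**Proposition 3.** *If $v_i(R)\ge D>0$ for every $i\in R$, then every agent is served by a closed bundle of price at most $18z(R)/D$.*

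With 0/1 values, a nonempty closed bundle contains a directed cycle. The closest earlier results concern this case. Chvátal and Szemerédi (1983) find a cycle of length at most $2|R|/(D+1)$. A version with prices follows from the fractional cycle packing theorem of arXiv:2612.36586. Proposition 3 has a worse constant, but it allows arbitrary values, so an agent may need many different teammates. It also serves a prescribed buyer.

### 3.2 The Batch Mechanism

If $k\le56$, then $n-1<56T$ and every $\tau_i$ is zero. Assume from now on that $k\ge57$, and put
$$b=162k^2,\quad c=\lfloor27k/55\rfloor,\quad \varepsilon=\frac1{kb},\quad \delta=\frac{\varepsilon}{20k},\quad r=\frac{2b}{\varepsilon\delta}=40k^3b^3 .$$
We take $R_0(k)=r^2$ and $T_0(k)\ge r^2$, so $n\ge r^2$ in both kinds of market.

For $j\ne i$, define the normalized value $v_i(j)=\min(1,u_i(j)/\tau_i)$. If $\tau_i=0$, set $v_i(j)=1$ instead. Let $v_i(i)=0$. Then $v_i(N)\ge56T$, and it suffices to give every agent normalized value at least 1.

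We lower these values slightly.

- Under (L1), round each value down to a multiple of $1/(10k)$.
- Under (L2), divide each replica class into *groups* of between $r$ and $2r$ agents, and set the values within each group to zero. Then $v_i(j)$ depends only on the groups of $i$ and $j$.

Either change costs each agent at most $T/10$ in total, so
$$v_i(N)\ge55.9\,n/k\quad\text{for all } i. \tag{1}$$

**Definition 1.** A *batch* is a set of $b$ agents containing $165k$ disjoint subsets, called *cores*, such that each core has at most $c$ agents and serves every member of the batch.

A batch has enough agents for $162k$ teams, so it has spare cores. Two cores also fit on one team. These two facts let us meet the team size constraint exactly.

**Proposition 4.** *Assume (L1), with $T_0(k)$ sufficiently large, or (L2). Let $U\subseteq N$ satisfy $|U|\ge\varepsilon n$ and $v_i(U)\ge55.5|U|/k$ for all $i\in U$. Let the price vector $y$ be a convex combination of the vectors $v_i$, $i\in N$. Then $U$ contains a batch whose mean price exceeds that of $U$ by at most $\delta$.*

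The mechanism raises the prices of those agents who are valued by anyone whose options are running out.

> **Algorithm 1: Batch Mechanism Outline**
>
> 1. Set $U=N$.
> 2. Give each $i\in N$ the weight $w_i=\exp\!\big(\sqrt n\,(v_i(N)/n-v_i(U)/|U|)\big)$. Set $y=\sum_iw_iv_i/\sum_iw_i$.
> 3. Remove from $U$ a batch given by Proposition 4.
> 4. Repeat steps 2 and 3 until $|U|\le\varepsilon n$.
> 5. Attach the remaining agents to distinct batches, and cut the batches into teams.

The analysis borrows three known techniques. Step 2 is the multiplicative weights method (Arora, Hazan, and Kale 2012). Rounding by repeated halving comes from discrepancy theory (Lovász, Spencer, and Vesztergombi 1986). Blow-ups of small random samples are used for tiling by Lang (2023).

### 3.3 Strategyproof Mechanisms

No deterministic strategyproof mechanism has a comparable guarantee for arbitrary preferences.

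**Proposition 5.** *Let $k\ge2$, $T\ge16\cdot2^k$, and $\rho=\lfloor(T/16)^{1/k}\rfloor$. For every deterministic strategyproof mechanism, there is a profile at which some agent receives utility zero, although it has value 1 for all but at most $n\ln(8k)/\rho$ of the other agents.*

For fixed $k$, the number of exceptions is $O(n^{1-1/k})$. When $T$ is large, this agent therefore has $W_i>0$ if $k\ge3$, and $\mathrm{MMS}_i(56T)>0$ if $k\ge57$. The result applies to every deterministic mechanism in the support of a universally strategyproof one, such as random serial dictatorship.

## 4 Conclusion

In large markets, every agent can be guaranteed a 1-out-of-$O(T)$ maximin share, with a constant independent of the team size. The best constant lies between 2 and 56. Deterministic strategyproof mechanisms cannot provide such a guarantee for arbitrary preferences.

We have not settled small markets. The same guarantee for $T=2$ and every $k$ would answer the bisection question of Yang et al. (2018). We also leave open whether a positive fraction of $W_i$ itself is always attainable, and whether strategyproofness in expectation is compatible with Proposition 2.

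## Appendix

### Proof of Observation 1

The teams in $i$'s best proposal, with $i$ removed, are $T$ bundles worth at least $W_i$ each. This gives the upper bound.

For the lower bound, let $g_1\ge\dots\ge g_{n-1}$ be $i$'s values for the others. Put $i$ in position 0 and deal the positions cyclically into $T$ teams. After any trade, $i$ has utility at least $\sum_{s=1}^{k-1}g_{t+sT}$ for some $0\le t<T$. This is at least $\frac1T\sum_{j\ge2T-1}g_j$. The best $2T-2$ agents miss at least $T$ of any $3T$ disjoint bundles, so the last quantity is at least $\mathrm{MMS}_i(3T)$. ∎

### Proof of Proposition 3

We first treat preferences that all point forward in a common order.

**Lemma 1.** *Let $a_{hj}\in[0,1]$ be the value of item $j$ to item $h$, for $0\le h<j\le m$, and let $d_h=\sum_{j>h}a_{hj}$. The items $1,\dots,m$ can be split into two parts so that each $h\ge1$ gets at least $(d_h-1)/2$ from later items in its own part, and item $0$ gets at least $(d_0-1)/2$ from each part.*

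*Proof.* Encode a split by signs $\sigma_j$, and let $f_h=\sum_{j>h}a_{hj}\sigma_j$. We need $\sigma_hf_h\ge-1$ for all $h\ge1$, and $|f_0|\le1$.

By downward induction on $h$, we construct a sequence of signings of $\{h,\dots,m\}$ that goes from all plus to all minus, changes one sign at a time, and always satisfies $\sigma_jf_j\ge-1$ for $j\ge h$. For $h=m+1$, take the single empty signing.

Given the sequence for $h+1$, follow it, starting with $\sigma_h=+1$. Each step changes $f_h$ by at most 2. If the next step would make $\sigma_hf_h<-1$, then currently $\sigma_hf_h<1$. In that case, flip $\sigma_h$ before taking the step. The constraint for $h$ holds both after the flip and after the step. At the end, $f_h=-d_h\le0$, so we may set $\sigma_h=-1$. Flipping $\sigma_h$ does not affect the constraints for $j>h$.

Along the sequence for $h=1$, the quantity $f_0$ moves from $d_0$ to $-d_0$ in steps of size at most 2. So $|f_0|\le1$ at some point. ∎

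A *route from $i$ to $j$* is a bundle that serves $i$ and serves every agent it contains, except possibly $j$.

**Lemma 2.** *Let $\emptyset\ne S\subseteq V\subseteq R$, let $d>0$, and let $v_i(V)\ge d$. Suppose that every nonempty $O\subseteq V\setminus S$ contains an agent $h$ with $v_h(V\setminus O)\ge d$. Then there is a route from $i$ to some $j\in S$ of price at most $2z(V)/d$.*

*Proof.* Order $V$ from back to front. Place $S$ last, and repeatedly apply the hypothesis to the set $O$ of unplaced agents. Each $h\notin S$ then has value at least $d$ for the agents after it.

Call a real vector $\xi\ge0$ on $V$ *feasible* if $z(\xi)\le z(V)/d$, $v_i(\xi)\ge1$, and
$$\sum_{j\text{ after }h}v_h(j)\xi_j\ge1\quad\text{for every }h\notin S\text{ with }\xi_h>0 .$$
The constant vector $1/d$ is feasible. Choose a feasible $\xi$ with minimal support $P$.

Suppose that $|P\cap S|\ge2$. There are only $1+|P\setminus S|<|P|$ value constraints, so some nonzero vector $\zeta$ supported on $P$ makes all their left sides vanish. Choose its sign so that $z(\zeta)\le0$. Prices are positive, so $\zeta$ has a negative entry. Moving $\xi$ along $\zeta$ until a coordinate first vanishes gives a feasible vector with smaller support, a contradiction. Hence $P\cap S\subseteq\{j\}$ for some $j\in S$.

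Fix an integer $t\ge1$. List $\lceil2^{t+1}\xi_h\rceil$ copies of each $h$ in the chosen order, preceded by an item 0 with the values of $i$. Item 0, and every copy of an agent other than $j$, has value at least $2^{t+1}-1$ for later items.

Apply Lemma 1 $t$ times, always keeping the cheaper part. Each application turns a lower bound $2^{s+1}-1$ into $2^s-1$. The result is a route from $i$ to $j$ of price at most $2z(V)/d+2^{-t}z(V)$. Only finitely many bundles lie below any given price, so taking $t$ large proves the lemma. ∎

For a nonempty set $O$, write $\deg(O)=\min_{h\in O}v_h(O)$.

**Lemma 3.** *If $\deg(Q)>0$, then some agent of $Q$ is served by a closed bundle of price at most $8z(Q)/\deg(Q)$.*

*Proof.* Choose a nonempty $V\subseteq Q$ maximizing $\lambda=\deg(V)/z(V)$. Let $S\subseteq V$ have $z(S)\ge z(V)/2$. Every nonempty $O\subseteq V\setminus S$ satisfies
$$\deg(O)\le\lambda z(O)\le\deg(V)/2 .$$
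So Lemma 2 applies with $d=\deg(V)/2$. It gives each $i\in V$ a route of price at most $4/\lambda$ to some member of $S$.

Consequently, the agents of $V$ to which $i$ has no route of price at most $4/\lambda$ have total price less than $z(V)/2$. Draw $i$ and $j$ independently from $V$, with probabilities proportional to price. Such a route exists from $i$ to $j$ with probability greater than $1/2$, and likewise from $j$ to $i$. Hence both exist for some pair, possibly with $i=j$.

The sum of these two routes is closed and serves $i$. Its price is at most $8/\lambda\le8z(Q)/\deg(Q)$. ∎

To finish, let $S$ be the set of agents served by a closed bundle of price at most $12z(R)/D$. By Lemma 3, $S$ is nonempty, and every nonempty $O\subseteq R\setminus S$ has $\deg(O)<2D/3$. Thus Lemma 2 applies with $V=R$ and $d=D/3$.

Every agent therefore has a route of price at most $6z(R)/D$ to some $j\in S$. Adding the closed bundle that serves $j$ gives a closed bundle of price at most $18z(R)/D$. ∎

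### Proof of Proposition 4

**A batch with repetitions.** Suppose that a nonempty $R\subseteq U$ satisfies
$$v_i(R)\ge55|R|/k\quad\text{for all } i\in R. \tag{2}$$
Let $a$ be the cheapest agent of $R$. Put $y'=y-y(a)$, and let $\mu$ be the mean of $y'$ on $R$. Define $z=2+y'/\mu$, or $z=2$ if $\mu=0$. Then $z(R)\le3|R|$.

Proposition 3 gives a closed bundle $x$ that serves $a$ and has $z(x)\le54k/55$. Hence
$$|x|\le c\qquad\text{and}\qquad y'(x)\le54k\mu/55 .$$
Take $165k$ copies of $x$, which have total size at most $81k^2$. Add copies of $a$ until the size is $b$, and call the result $\bar x$. Every agent in $\bar x$ is served by $x$. Moreover, $y'(\bar x)\le162k^2\mu=b\mu$, so the mean $y$-price of $\bar x$ is at most that of $R$.

It remains to choose $R$ and replace the copies by distinct agents.

**Case (L2).** Let $R$ consist of the agents of $U$ whose group has at least $b$ members in $U$. There are at most $n/r$ groups, so
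$$|U\setminus R|\le bn/r\le\delta|U|/2 .$$
This implies (2). Since prices lie in $[0,1]$, it also implies that the mean price of $R$ exceeds that of $U$ by at most $\delta$.

Replace the copies in $\bar x$ by distinct members of the corresponding groups in $U$. Values and prices depend only on groups, so the result is the required batch.

**Case (L1).** We use the following form of a theorem of Erdős (1964):

> For all integers $M,t\ge1$ and all $\gamma>0$, if $|U|$ is sufficiently large, then every subset of $U^M$ of size at least $\gamma|U|^M$ contains a product $U_1\times\dots\times U_M$ with all $|U_p|=t$.

Call an $M$-tuple of distinct agents of $U$ *good* if its set of entries satisfies (2) and has mean price at most $\delta/2$ above that of $U$.

Choose such a tuple of distinct agents uniformly at random. By Hoeffding's (1963) inequality for sampling without replacement, each entry violates (2) with probability $e^{-\Omega(M/k^2)}$. The price condition fails with probability $e^{-\Omega(M\delta^2)}$. We can therefore fix $M=M(k)$ so that at least half of the tuples are good.

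The *type* of a tuple records the values between its entries, together with their prices rounded down to multiples of $\delta/2$. The number of types depends only on $k$. So, when $|U|$ is large, some type is shared by at least $\gamma|U|^M$ good tuples, where $\gamma=\gamma(k)>0$.

For $T_0(k)$ large enough, Erdős's theorem gives a product $U_1\times\dots\times U_M$ of good tuples of this type, with all $|U_p|=b$. The sets $U_p$ are disjoint, because good tuples have distinct entries.

Construct $\bar x$ for one tuple $(a_1,\dots,a_M)$ in the product. Replace the copies of $a_p$ by distinct members of $U_p$. Values between different sets $U_p$ are unchanged, and values within one set cannot decrease because $v_{a_p}(a_p)=0$. Thus the copies of $x$ become cores. Each price rises by at most $\delta/2$, so the result is the required batch. ∎

### Proof of Proposition 2

**Removing batches.** Write $p_i(U)=v_i(U)/|U|$, and let $\Phi=\sum_iw_i$ be the total weight in Algorithm 1. Initially $\Phi=n$. We show by induction that $p_i(U)\ge55.5/k$ for all $i$, so that step 3 is always possible.

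When a batch $B$ is removed, put $g_i=p_i(B)-p_i(U)\in[-1,1]$. Then
$$p_i(U\setminus B)=p_i(U)-\frac{b\,g_i}{|U|-b}.$$
So $w_i$ is multiplied by $e^{\theta g_i}$, where
$$\theta=\frac{b\sqrt n}{|U|-b}\le\frac{2b}{\varepsilon\sqrt n}\le\delta .$$
Here we used $|U|>\varepsilon n\ge2b$ and $n\ge r^2$.

The price bound in Proposition 4 says exactly that $\sum_iw_ig_i\le\delta\Phi$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the removal multiplies $\Phi$ by at most $1+\theta\delta+\theta^2\le e^{2\theta\delta}$.

There are at most $n/b$ removals, so the values of $\theta$ sum to at most $2\sqrt n/\varepsilon$. Therefore $w_i\le\Phi\le ne^{4\delta\sqrt n/\varepsilon}$, and
$$p_i(N)-p_i(U)\le\frac{\ln n}{\sqrt n}+\frac{4\delta}{\varepsilon}\le\frac{0.1}{k}+\frac{0.2}{k}.$$
Together with (1), this completes the induction. We obtain disjoint batches $B_1,\dots,B_s$ covering all but at most $\varepsilon n$ agents.

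**Placing the remaining agents.** Let $i$ be an uncovered agent. Call $j$ a *contact* of $i$ if $v_i(j)\ge4/k$. Non-contacts contribute at most $4n/k$ to $v_i(N)$, and uncovered agents contribute at most $n/k$. By (1), at least $50n/k$ contacts lie in batches.

Batches with fewer than $k$ contacts account for at most $nk/b\le n/k$ of them. Hence at least $49n/(kb)\ge\varepsilon n$ batches contain $k$ or more contacts of $i$.

We can therefore assign the uncovered agents greedily to distinct such batches, as *guests*. For each guest, reserve $\lceil k/4\rceil$ of its contacts in its batch. These contacts serve the guest. Every batch still has at least $164k$ cores containing no reserved agent.

**Choosing piece sizes.** We cut each batch, together with its guest, into pieces. For each $t<s$, there will be $k$ teams consisting of one piece from $B_t$ and one from $B_{t+1}$. In each such team, the piece from $B_t$ has size $c$ or $c+1$, and the other piece fills the team. Both have size at least $c$, since $2c+1\le k$.

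Process $t=1,\dots,s-1$ in order. Choose how many of the $k$ pieces of $B_t$ that are paired with $B_{t+1}$ have size $c+1$. Make this choice so that the number of places still unallocated in $B_t$, counting its guest, is divisible by $k$. For $B_s$, this divisibility follows from $k\mid n$.

Divide the remaining places of each batch into pieces of size $k$, each a team on its own. Every batch has at least one such piece, because $b-2k^2\ge k$.

**Filling the pieces.** A batch has at most $2k+\lfloor(b+1)/k\rfloor=164k$ pieces, all of size at least $c$. Put a different core containing no reserved agent into each piece.

Put the guest, if there is one, and its reserved contacts into a piece of size $k$. They fit because $c+1+\lceil k/4\rceil\le k$. Fill the other places arbitrarily with the remaining members of the batch.

Every batch member is served by the core in its piece, and every guest is served by its contacts. Each agent thus has normalized value at least 1, and hence utility at least $\tau_i$. ∎

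### Proof of Proposition 5

Put $m=n\ln(8k)/\rho$. Given the reports of the others, let $O_i$ be the set of agents who are $i$'s teammates under at least one report by $i$.

Suppose that $|O_i|\le m$ for some $i$ and some reports of the others. Give $i$ value 0 on $O_i$ and value 1 for every other agent. This is the required profile. So assume, for a contradiction, that $|O_i|>m$ always holds.

Let each agent independently draw a uniformly random ranking of the others, with value $2^{-j}$ for its $j$-th choice. Its favorite member of $O_i$ is worth more than all other members of $O_i$ combined. By strategyproofness, that favorite is on its team.

Call $i$ *unlucky* if none of its top $\rho$ choices is on its team. The set $O_i$ is independent of $i$'s ranking, so $i$ is unlucky with probability at most $e^{-m\rho/n}=1/(8k)$. The expected number of unlucky agents is at most $T/8$.

Draw an arc from each agent to each of its top $\rho$ choices. For $\ell\ge2$, the expected number of directed cycles of length $\ell$ is at most
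$$\frac{n(n-1)^{\ell-1}}{\ell}\Big(\frac{\rho}{n-1}\Big)^{\ell}\le\rho^\ell .$$
Since $\rho\ge2$, the expected number of cycles of length at most $k$ is at most $2\rho^k\le T/8$.

Each of the $T$ teams contains either an unlucky agent or such a cycle. Taking expectations gives $T\le T/4$, a contradiction. ∎
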